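# Below Factor Two: Consensus Clustering under the Misclassification Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

A standard way to combine several clusterings of a dataset is to align their cluster labels and then vote. Voting optimally yields the *median partition* under the misclassification distance, and averaging optimally yields the *mean partition*. For both problems, aligning every input to the best single input gives a 2-approximation. To the best of our knowledge, no smaller constant was known when the numbers of inputs and clusters are unbounded.

We give deterministic polynomial-time algorithms with approximation factor $8/5+\varepsilon$ for the median partition and $3/2+\varepsilon$ for the mean partition. When the inputs and the consensus must share a prescribed set of $k$ labels, we obtain $85/44+\varepsilon$ and $16/9+\varepsilon$, in time polynomial in $k$. We also show that none of these four problems has an approximation scheme unless P = NP, even for three inputs.

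## 1 Introduction

Repeated runs of a clustering algorithm, bootstrap replicates and posterior samples all produce many partitions of one dataset. Cluster names carry no meaning from one partition to the next, so the labels must be aligned before the partitions can be combined by voting. This task appears in bagged clustering [DF03], in cluster ensembles [TLJF04], as the label-switching problem for mixture models [PI10], and in community detection [Pei21].

The distance behind it is the *misclassification distance*, also called the transfer or partition distance [Rég65, Gus02]. It counts the points that must change cluster to turn one partition into another. A *median partition* minimizes the average distance to the inputs. Its least-squares counterpart, which allows soft memberships, is the *mean partition* [DWH02, Jai16]. Both are usually computed by local heuristics that alternate between matching and voting.

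Much more is known when distance is measured by counting disagreeing *pairs* of points. That problem is APX-hard for three inputs [BDDJ08]. Its factor 2 was broken by Ailon, Charikar and Newman [ACN08], and a $(1.21+\varepsilon)$-approximation is now available [CC26]. These algorithms use the fact that the objective is a sum over pairs of points. The misclassification distance has no such form, since each distance is the value of a matching problem.

For $m$ inputs, the triangle inequality shows that the best input is a $(2-2/m)$-approximate median. This is tight: take $m$ disjoint pairs of points, and let input $i$ split only pair $i$. The hub heuristic for multi-dimensional assignment [BCS94] gives the same factor for the mean. Berman, DasGupta, Kao and Wang [BDKW07] study a different objective, in which points are deleted until all inputs coincide. This leaves the question of whether labels can be aligned within a constant factor smaller than 2. We show that they can.

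### 1.1 Our Contribution

Throughout, the input consists of $m$ partitions of $n$ points, and $\varepsilon\in(0,1]$.

**Median and mean partitions.** We first place no restriction on the number of clusters in the consensus.

**Theorem 1.** *There is a deterministic algorithm that outputs a $(8/5+\varepsilon)$-approximate median partition in time $(mn)^{O(1/\varepsilon^2)}$.*

**Theorem 2.** *There is a deterministic algorithm that outputs a $(3/2+\varepsilon)$-approximate mean partition in time $(mn)^{O(1/\varepsilon)}$.*

**A prescribed number of labels.** In label switching, each input has at most $k$ clusters, and the consensus must too. The rounding behind Theorems 1 and 2 can create more than $k$ labels, so this version needs different roundings.

**Theorem 3.** *Suppose that every input has at most $k$ clusters, where $k$ is part of the input. Within the respective time bounds above, one can deterministically compute an $(85/44+\varepsilon)$-approximate $k$-label median partition and a $(16/9+\varepsilon)$-approximate $k$-label mean partition.*

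**Hardness.** Some constant loss is unavoidable.

**Theorem 4.** *There is a constant $c>1$ such that each of these four problems is NP-hard to approximate within $c$, even for $m=3$.*

| Problem | Previous factor | Free number of labels | $k$ labels |
|---|---|---|---|
| Median partition | $2-2/m$ | $8/5+\varepsilon$ | $85/44+\varepsilon$ |
| Mean partition | $2-2/m$ | $3/2+\varepsilon$ | $16/9+\varepsilon$ |

*Table 1: Approximation factors.*

**Relation to earlier techniques.** Returning the better of a rounded linear program and the best input is the strategy of [ACN08]. One of our roundings is the correlated sampling of Broder [Bro97] and Kleinberg and Tardos [KT02], which is also used with the cluster LP for correlation clustering [CCL+24]. Transforming LP values by a nonlinear function before rounding appears in [CMSY15]. Describing a consensus cluster by a small sample goes back to [IKI94, LMW02], and our relaxation for the mean is a discrete Wasserstein barycenter LP [ABM16].

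Our main new ingredient bounds the cost of the best input *quadratically* in the errors of a fractional alignment. We also give a compact relaxation for the median and two roundings that respect the label budget.

## 2 Preliminaries

**Notation.** The inputs are partitions $P_1,\dots,P_m$ of a set $V$ of $n$ points, and $P_i(v)$ is the cluster of $P_i$ containing $v$. We pad each input with empty clusters so that it has exactly $k$ clusters. The resulting $mk$ *input clusters* are distinct objects, even when they are equal as sets. Under an expectation, the indices $i,i',j,j'$ are independent and uniform in $[m]$. We write $t_+=\max\{t,0\}$.

**Consensus objectives.** For partitions $P,C$ padded to the same size, the misclassification distance is
$$d(P,C)=n-\max_{\pi:P\to C\text{ bijective}}\ \sum_{A\in P}|A\cap\pi(A)|.$$

**Definition 5 (Median and mean partition).** A *$k$-label median partition* minimizes $\mathbb E_i\, d(P_i,C)$ over partitions $C$ with at most $k$ clusters. A *$k$-label mean partition* minimizes $\mathbb E_i\min_\Pi\|M-X_i\Pi\|_F^2$ over row-stochastic $n\times k$ matrices $M$. Here $X_i$ is the membership matrix of $P_i$, and $\Pi$ ranges over permutation matrices.

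**Definition 6 (Alignment).** An *alignment* $\lambda$ maps the input clusters to $[k]$, bijectively on each $P_i$. With $f(v,\ell)=\Pr_i[\lambda(P_i(v))=\ell]$, its costs are
$$\operatorname{med}(\lambda)=\sum_v\Big(1-\max_\ell f(v,\ell)\Big),$$
$$\operatorname{mean}(\lambda)=\sum_v\Big(1-\sum_\ell f(v,\ell)^2\Big)=\sum_v\Pr_{i,j}\big[\lambda(P_i(v))\ne\lambda(P_j(v))\big].$$

Each problem in Definition 5 is a joint minimization over a consensus and an alignment. For a fixed alignment, the best $C$ is the plurality vote, of cost $\operatorname{med}(\lambda)$. The best $M$ is $f$, of cost $\operatorname{mean}(\lambda)$; see also [Jai16]. It therefore suffices to find good alignments. We write $\mathrm{OPT}$ for the optimum of the objective under discussion.

There are at most $mn$ nonempty input clusters. Thus a *free* number of labels is the case $k=mn$, and we may always assume $k\le mn$.

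**Definition 7 (Fractional alignment).** A *fractional alignment* is a finite set $\Omega$ with a positive measure $\mu$, together with a *region* $R_A\subseteq\Omega$ of measure 1 for every input cluster $A$. For each $i$, the regions of the clusters of $P_i$ partition $\Omega$. For the median objective, each point $v$ also has a region $R_v\subseteq\Omega$ of measure 1. We set
$$\delta_{ij}(v)=1-\mu(R_{P_i(v)}\cap R_{P_j(v)}),\qquad x_i(v)=1-\mu(R_v\cap R_{P_i(v)}),$$
$$L_{\rm mean}=\sum_v\mathbb E_{i,j}\,\delta_{ij}(v),\qquad L_{\rm med}=\sum_v\mathbb E_i\,x_i(v).$$

An ordinary alignment is the case $\Omega=[k]$ with counting measure. We omit the argument $v$ when it is clear.

## 3 Technical Overview

**The relaxation.** We compute a fractional alignment of cost at most $(1+\varepsilon)\mathrm{OPT}$ by describing each label through a constant-size sample of its clusters. For the median, the objective is bilinear in the assignments of points and of clusters. We linearize it around the sampled vote frequencies, pushed slightly towards 0 and 1. This push turns an additive sampling error into a multiplicative one.

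**Two complementary solutions.** Correlated sampling turns a fractional error $t$ into an actual error $2t/(1+t)$. Its loss approaches 2 only when $t$ is small.

Small fractional errors, however, certify that the inputs are close to each other. The overlaps between the regions of two inputs form a doubly stochastic matrix. We can raise its large entries to 1, lower its small entries to 0, and still have a fractional matching. Sufficiently small errors then contribute nothing to our bound on the distance between these inputs. For the mean, balancing the two solutions gives $3/2$.

**The median.** Here errors are measured between a point and a cluster, and two such errors can add up in the distance between two inputs. But all the errors of a point lie within one region of measure 1, so they must overlap on average. A covariance argument bounds the cost of the best input by $\sum_v\mathbb E_i\,8x_i^2/(1+x_i)$. The factor $8/5$ then comes from the identity
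$$\frac45\cdot\frac{2x}{1+x}+\frac15\cdot\frac{8x^2}{1+x}=\frac85x. \tag{1}$$

**Respecting the label budget.** For the mean, we choose a pivot input and draw one element of $\Omega$ from each of its $k$ regions. For the median, we match the regions of two pivots and draw from the $k$ intersections. The region of a point is then likely to be hit as long as either pivot represents it well.

## 4 Conclusion

The median and mean partitions can be approximated within constants below 2, with or without a label budget, but not arbitrarily well unless P = NP. We do not know the optimal constants, or whether a label budget makes the problems harder. Our linear programs are large, so a fast combinatorial algorithm with a factor below 2 would also be of interest.

---

**Organization of the Appendix.** Appendix A computes a fractional alignment, and Appendix B uses it to bound the distances between inputs. Appendix C proves Theorems 1 and 2, Appendix D proves Theorem 3, and Appendix E proves Theorem 4.

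## A Computing a Fractional Alignment

**Lemma 8.** *A fractional alignment with $L_{\rm mean}\le(1+\varepsilon)\mathrm{OPT}$ can be computed in time $(mn)^{O(1/\varepsilon)}$. One with $L_{\rm med}\le(1+\varepsilon)\mathrm{OPT}$ can be computed in time $(mn)^{O(1/\varepsilon^2)}$.*

Given this lemma, Theorems 1–3 follow by bounding our solutions against $L_{\rm mean}$ or $L_{\rm med}$ and rescaling $\varepsilon$.

### A.1 Details of the Algorithm

A *type* $\tau$ is an $r$-tuple of input clusters. Let $a_\tau\in[0,1]^V$ be the average of their indicator vectors. We use nonnegative variables $z_\tau$ and $y_{A\tau}$ subject to
$$\sum_{A\in P_i}y_{A\tau}=z_\tau\quad(\forall i,\tau),\qquad\sum_\tau y_{A\tau}=1\quad(\forall A).$$

For the mean, take $r=\lceil1/\varepsilon\rceil$ and minimize
$$\frac1m\sum_{A,\tau}y_{A\tau}\|\mathbf 1_A-a_\tau\|_2^2. \tag{2}$$

For the median, take $r=\lceil3/\varepsilon\rceil^2$ and $\eta=1/(2\sqrt r)$. Let $g_\tau(v)$ be $(1+2\eta)a_\tau(v)-\eta$ clipped to $[0,1]$, and let $Y_\tau(v)=\mathbb E_i\,y_{P_i(v),\tau}$. Add variables $0\le u_{v\tau}\le z_\tau$ with $\sum_\tau u_{v\tau}=1$ for each $v$, and minimize
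$$n-\sum_{v,\tau}g_\tau(v)u_{v\tau}+\sum_{v,\tau}\big(g_\tau(v)z_\tau-Y_\tau(v)\big)_+. \tag{3}$$
Both problems can be written as linear programs of size $(mn)^{O(r)}$.

To obtain the regions, take a separate rectangle $[0,z_\tau)\times[0,1)$ for each type with $z_\tau>0$.

- For each $i$, cut the rectangle into vertical strips of widths $y_{A\tau}$, $A\in P_i$. Let $R_A$ be the union of the strips of $A$ over all types.
- Let $R_v$ be the union of the horizontal strips $[0,z_\tau)\times[0,u_{v\tau}/z_\tau)$.

The cuts divide each rectangle into at most $mk(n+1)$ cells. These cells, weighted by area, form $\Omega$. The constraints ensure that Definition 7 holds.

### A.2 Analysis

Fix an optimal alignment $\lambda^*$, and write $f_\ell=f(\cdot,\ell)$ for its vote frequencies. For each label $\ell$, form a random type $\tau_\ell$ from $r$ independent uniform draws among the $m$ clusters with that label. Then $a_{\tau_\ell}(v)$ has mean $f_\ell(v)$ and variance $f_\ell(v)(1-f_\ell(v))/r$. If $\ell(v)$ denotes a plurality label of $v$, then
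$$z_\tau=|\{\ell:\tau_\ell=\tau\}|,\qquad y_{A\tau}=\mathbf 1[\tau_{\lambda^*(A)}=\tau],\qquad u_{v\tau}=\mathbf 1[\tau_{\ell(v)}=\tau]$$
is a feasible solution. We call it the *sampled solution*.

**Proof of Lemma 8 for the mean.** By the bias–variance decomposition, the expected value of (2) at the sampled solution is
$$\Big(1+\frac1r\Big)\sum_{v,\ell}f_\ell(v)(1-f_\ell(v))=\Big(1+\frac1r\Big)\mathrm{OPT}.$$

It remains to show that $L_{\rm mean}$ is at most (2) for every feasible solution. For $\omega$ in the rectangle of $\tau$, let $A_i\in P_i$ be the cluster whose region contains $\omega$. Then
$$\mathbb E_i\|\mathbf 1_{A_i}-a_\tau\|^2\ge\tfrac12\mathbb E_{i,j}\|\mathbf 1_{A_i}-\mathbf 1_{A_j}\|^2=\mathbb E_{i,j}|A_i\setminus A_j|.$$
Integrating over $\omega$ gives (2) on the left and $L_{\rm mean}$ on the right. ∎

**Proof of Lemma 8 for the median.** The construction gives $L_{\rm med}=n-\sum_{v,\tau}u_{v\tau}Y_\tau(v)/z_\tau$, where the sum is over types with $z_\tau>0$. Dropping indices and using $0\le u\le z$,
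$$\frac{uY}z=gu-\frac uz(gz-Y)\ge gu-(gz-Y)_+.$$
So $L_{\rm med}$ is at most (3).

Now evaluate (3) at the sampled solution. Fix $v$, and abbreviate $f_\ell=f_\ell(v)$ and $g_\ell=g_{\tau_\ell}(v)$. Since the positive part is subadditive, $v$ contributes at most
$$1-g_{\ell(v)}+\sum_\ell(g_\ell-f_\ell)_+=1-f_{\ell(v)}+(f_{\ell(v)}-g_{\ell(v)})_++\sum_{\ell\ne\ell(v)}(g_\ell-f_\ell)_+. \tag{4}$$

For one label, write $a=a_{\tau_\ell}(v)$. Using $(t-\eta)_+\le t^2/(4\eta)$,
$$(g_\ell-f_\ell)_+\le2\eta a+(a-f_\ell-\eta)_+\le2\eta a+\frac{(a-f_\ell)^2}{4\eta}.$$
As $1/r=4\eta^2$, this gives $\mathbb E(g_\ell-f_\ell)_+\le3\eta f_\ell$. Replacing $a$ by $1-a$ replaces $g_\ell$ by $1-g_\ell$, so the same argument gives $\mathbb E(f_\ell-g_\ell)_+\le3\eta(1-f_\ell)$.

The expectation of (4) is therefore at most $(1+6\eta)(1-f_{\ell(v)})$. Summing over $v$ and using $6\eta\le\varepsilon$ completes the proof. ∎

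## B Aligning to the Best Input

Let $D=\mathbb E_{i,j}\,d(P_i,P_j)$. The *star alignment* at $j$ uses the clusters of $P_j$ as labels and matches every input optimally to $P_j$. It uses $k$ labels.

Its median cost is at most $\mathbb E_i\,d(P_i,P_j)$. Its mean cost is at most twice that, because two inputs can disagree at a point only if one of them disagrees with $P_j$ there. Trying all $j$, we find alignments with
$$\operatorname{med}\le D\qquad\text{and}\qquad\operatorname{mean}\le2D. \tag{5}$$

**Lemma 9.** *For every fractional alignment and every $\gamma\in[0,1/2)$,*
$$D\le\sum_v\mathbb E_{i,j}\frac{(\delta_{ij}(v)-\gamma)_+}{1-2\gamma}.$$

**Proof.** Fix $i,j$. The matrix $w_{AB}=\mu(R_A\cap R_B)$, indexed by $P_i\times P_j$, is doubly stochastic. Put
$$h_{AB}=\min\Big\{1,\frac{(w_{AB}-\gamma)_+}{1-2\gamma}\Big\}.$$
A row or column of $h$ with at most one positive entry has sum at most 1. One with $s\ge2$ positive entries has sum at most $(1-s\gamma)/(1-2\gamma)\le1$. Hence $h$ is a fractional matching.

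The bipartite matching polytope is integral, so some bijection $P_i\to P_j$ has overlap at least $\sum_{A,B}h_{AB}|A\cap B|$. Therefore
$$d(P_i,P_j)\le\sum_v\big(1-h_{P_i(v)P_j(v)}\big)\le\sum_v\frac{(\delta_{ij}(v)-\gamma)_+}{1-2\gamma}.\qquad∎$$

For the median we need to relate $\delta_{ij}$ to $x_i$ and $x_j$. Fix $v$. Let $H_i=R_v\setminus R_{P_i(v)}$, which has measure $x_i$, and let $\kappa_{ij}=\mu(H_i\cap H_j)$.

**Fact 10.** *We have $0\le\kappa_{ij}\le\min\{x_i,x_j\}$ and $\delta_{ij}\le x_i+x_j-\kappa_{ij}$. The matrix $(\kappa_{ij}-x_ix_j)_{i,j}$ is positive semidefinite.*

Indeed, $R_v\setminus(H_i\cup H_j)$ lies in both cluster regions. The matrix is the covariance matrix of the indicators of the sets $H_i$ under the probability measure $\mu|_{R_v}$.

**Lemma 11.** $\displaystyle D\le\sum_v\mathbb E_i\frac{8x_i(v)^2}{1+x_i(v)}$.

The proof uses the following inequality, in which $F(t)=4t^2/(1+t)$.

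**Claim 12.** *Let $0\le\kappa\le x\le y\le1$ and $K=\min\{2,8x\}$. Then*
$$\big(2(x+y-\kappa)-\tfrac12\big)_++K(\kappa-xy)\le F(x)+F(y).$$

**Proof of Lemma 11.** Fix $v$, and let $K_{ij}=\min\{2,8x_i,8x_j\}$. This matrix is positive semidefinite, since
$$K_{ij}=\int_0^2\mathbf 1[t\le8x_i]\,\mathbf 1[t\le8x_j]\,dt.$$
Two positive semidefinite matrices have a nonnegative Frobenius inner product, so $\mathbb E_{i,j}K_{ij}(\kappa_{ij}-x_ix_j)\ge0$. Fact 10 and Claim 12 now give
$$\mathbb E_{i,j}\big(2\delta_{ij}-\tfrac12\big)_+\le2\,\mathbb E_iF(x_i).$$
Apply Lemma 9 with $\gamma=1/4$. ∎

**Proof of Claim 12.** If the positive part vanishes, the left side is at most
$$Kx(1-y)\le8x^2(1-x)\le2F(x)\le F(x)+F(y).$$
Otherwise the left side equals $2(x+y)-\frac12-Kxy-(2-K)\kappa$. It then suffices to prove
$$\Phi:=F(x)+F(y)-2(x+y)+\tfrac12+Kxy\ge0.$$

*Case 1: $x\ge1/4$.* Here $K=2$, and $(x-\frac14)(y-\frac14)\ge0$ gives $2xy\ge\frac{x+y}2-\frac18$. Thus $\Phi\ge G(x)+G(y)$, where
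$$G(t)=F(t)-\frac{3t}2+\frac3{16}=\frac{40t^2-21t+3}{16(1+t)}.$$
This is positive because $21^2<4\cdot40\cdot3$.

*Case 2: $x<1/4$.* Here $Kxy=8x^2y\ge8y(\frac x3-\frac1{36})$. Put $a=6x-1$ and $b=3y-1$. Then
$$F(x)=\frac{52x-4}{49}+\frac{4a^2}{49(1+x)},\qquad F(y)=\frac{7y-1}4+\frac{b^2}{4(1+y)}.$$
The terms containing $a^2$ and $b^2$ are at least $a^2/16$ and $b^2/8$, respectively. Substituting,
$$\Phi\ge\frac{a^2}{16}+\frac{b^2}8+\frac{(16a-1)b}{108}-\frac{11a}{1323}+\frac1{378}.$$
The two terms containing $b$ sum to at least $-(16a-1)^2/5832$. Hence
$$\Phi\ge\Big(\frac1{16}-\frac{32}{729}\Big)a^2-\Big(\frac{11}{1323}-\frac4{729}\Big)a+\frac1{378}-\frac1{5832}\ge\frac{18a^2-3|a|+2}{1000}>0.\qquad∎$$

## C Consensus with a Free Number of Labels

### C.1 Details of the Algorithm

We compute a fractional alignment and round it using the next lemma. We return the better of the result and the best star alignment.

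**Lemma 13.** *With a free number of labels, a fractional alignment can be rounded in deterministic polynomial time so that, for the chosen objective,*
$$\operatorname{mean}(\lambda)\le\sum_v\mathbb E_{i,j}\frac{2\delta_{ij}}{1+\delta_{ij}}\qquad\text{or}\qquad\operatorname{med}(\lambda)\le\sum_v\mathbb E_i\frac{2x_i}{1+x_i}.$$

**Proof.** The *items* are the nonempty input clusters and, for the median, the points. In each step we choose an element $\omega$ in the region of some unlabeled item. We give one fresh label to all unlabeled items whose regions contain $\omega$.

Clusters of one input have disjoint regions, so they receive distinct labels. There are at most $mn+n$ steps, and at most $mn$ labels go to clusters. We thus obtain an alignment.

For the mean, the cost is a weighted count of the pairs $(P_i(v),P_j(v))$ with different labels. For the median, it is at most the corresponding count of pairs $(v,P_i(v))$. Define a potential with the same weights, in which a pair with regions $R,R'$ counts as follows:

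- $p=1-\mu(R\cap R')/\mu(R\cup R')$, if both items are unlabeled;
- 0, if they have the same label;
- 1, otherwise.

If $\mu(R\cap R')=1-t$, then $p=2t/(1+t)$. So the initial potential is the claimed bound.

Suppose $\omega$ is drawn proportionally to $\mu$ from the union of the regions of unlabeled items. Only pairs of two unlabeled items can change their count. Such a pair is separated with probability $p$ conditioned on $\omega\in R\cup R'$, and is untouched otherwise. The expected potential is therefore unchanged. By enumeration, we find an $\omega$ that does not increase it. ∎

### C.2 Approximation Guarantee

The better of two solutions costs at most any convex combination of their costs.

**Proof of Theorem 1.** Give weight $4/5$ to Lemma 13 and weight $1/5$ to the star alignment. By (5), Lemma 11 and identity (1), the output costs at most $\frac85L_{\rm med}$. ∎

**Proof of Theorem 2.** Use weights $3/4$ and $1/4$, and apply Lemma 9 with $\gamma=1/5$. The output costs at most
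$$\sum_v\mathbb E_{i,j}\Big[\frac{3\delta_{ij}}{2(1+\delta_{ij})}+\frac{(5\delta_{ij}-1)_+}6\Big].$$
Since $9\delta^2-(5\delta-1)(1+\delta)=(2\delta-1)^2\ge0$, the second term is at most $\frac{3\delta_{ij}^2}{2(1+\delta_{ij})}$. The total is at most $\frac32L_{\rm mean}$. ∎

## D Consensus with $k$ Labels

### D.1 Details of the Algorithm

A list of $k$ *seeds* $\omega_1,\dots,\omega_k\in\Omega$ defines an alignment. Each input cluster takes the index of the first seed in its region. Within an input these indices are distinct, and clusters without a seed take the unused ones. For the analysis, a point also takes the first seed in its region, or an arbitrary label if there is none.

Two items with regions $R,R'$ agree whenever $R\cup R'$ contains a seed and the first such seed lies in $R\cap R'$. We always try both a fixed order of the seeds and its reverse. The seeds are generated as follows.

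- **Mean.** Choose a uniform pivot $j$. Independently for each $B\in P_j$, draw a seed $\omega_B$ from $\mu|_{R_B}$.
- **Median.** Choose independent uniform pivots $j,j'$. By the Birkhoff–von Neumann theorem, the doubly stochastic matrix $(\mu(R_B\cap R_{B'}))_{B\in P_j,B'\in P_{j'}}$ is a convex combination of at most $k^2$ permutation matrices, computable in polynomial time. Sample one of them. Independently for each matched pair, draw a seed proportionally to $\mu$ from $R_B\cap R_{B'}$.

We return the best of the two seeded alignments and the star alignments. The random choices are removed below.

### D.2 Approximation Guarantee

**Lemma 14.** *One can deterministically find a $k$-label alignment with*
$$\operatorname{mean}(\lambda)\le\sum_v\mathbb E_{i,j}\big[2\delta_{ij}-\tfrac12\delta_{ij}^2\big].$$

**Proof.** Fix $v,i,i'$ and the pivot $j$. Let $I$ and $U$ be the intersection and union of $R_{P_i(v)}$ and $R_{P_{i'}(v)}$. Their measures are $1-\delta_{ii'}$ and $1+\delta_{ii'}$.

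A seed precedes another in exactly one of the two orders. By a union bound, the agreement indicator averaged over the two orders is at least
$$\sum_{B\in P_j}\mathbf 1[\omega_B\in I]\Big(1-\frac12\sum_{B'\ne B}\mathbf 1[\omega_{B'}\in U]\Big). \tag{6}$$
Put $\alpha_B=\mu(I\cap R_B)$ and $\beta_B=\mu(U\cap R_B)$. By independence, the expectation of (6) is
$$\sum_B\alpha_B\Big(1-\frac{1+\delta_{ii'}-\beta_B}2\Big)=\frac{(1-\delta_{ii'})^2}2+\frac12\sum_B\alpha_B\beta_B.$$

Keep only $B=P_j(v)$ in the last sum. Since $\alpha_B,\beta_B\in[0,1]$, inclusion–exclusion gives
$$\alpha_B\beta_B\ge\alpha_B+\beta_B-1=1-\delta_{ij}-\delta_{i'j}.$$
The disagreement probability is thus at most $\delta_{ii'}-\frac12\delta_{ii'}^2+\frac12(\delta_{ij}+\delta_{i'j})$. Averaging over $i,i',j$ and summing over $v$ gives the bound in expectation.

To derandomize, enumerate $j$ and fix the seeds one at a time. Each time, choose a value that does not decrease the conditional expectation of the sum of (6) over $v,i,i'$. This is computable in polynomial time, since every term involves at most two independent seeds. ∎

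**Lemma 15.** *One can deterministically find a $k$-label alignment with*
$$\operatorname{med}(\lambda)\le\sum_v\mathbb E_{i,j}\big[\tfrac34(x_i+x_j)+\min\{x_i,x_j\}\big].$$

**Proof.** Fix $v$ and $A=P_i(v)$. Let $S,Y,Z$ count the seeds in $R_v\cap R_A$, $R_v\setminus R_A$ and $R_A\setminus R_v$, respectively. Averaged over the two orders, the disagreement indicator of $v$ and $A$ is at most
$$\mathbf 1[S+Y=0]+Y+Z/2. \tag{7}$$
Indeed, if $S=0$ or $Y+Z\ge2$, then (7) is at least 1. If $S\ge1$ and $Y+Z=1$, the items agree in at least one order. If $S\ge1$ and $Y+Z=0$, they agree in both.

Fix the pivots $j,j'$. Each $\omega$ becomes a seed with probability $\mu(\omega)$, so $\mathbb EY=\mathbb EZ=x_i$. The region $R_{P_j(v)}$ contains exactly one seed, which lies outside $R_v$ with probability $x_j$. The same holds for $j'$. Hence
$$\Pr[S+Y=0]\le\min\{x_j,x_{j'}\}.$$
Averaging (7) over $i,j,j'$ and summing over $v$ gives the bound in expectation.

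To derandomize, enumerate the pivots and the permutation matrices. The seeds are then independent, and $\mathbf 1[S+Y=0]$ is a product of functions of single seeds. So conditional expectations of (7) are computable in polynomial time, and we fix the seeds one at a time. ∎

**Proof of Theorem 3.** *Mean.* Give weight $8/9$ to Lemma 14 and weight $1/9$ to the star alignment. By (5) and Lemma 9 with $\gamma=1/4$, the output costs at most
$$\sum_v\mathbb E_{i,j}\Big[\frac{16}9\delta_{ij}-\frac49\Big(\delta_{ij}^2-\big(\delta_{ij}-\tfrac14\big)_+\Big)\Big]\le\frac{16}9L_{\rm mean}.$$

*Median.* Give weight $5/22$ to Lemma 15 and weight $17/22$ to the star alignment, and take $\gamma=1/36$. For fixed $v,i,j$, write $x=\min\{x_i,x_j\}$, $y=\max\{x_i,x_j\}$ and $\kappa=\kappa_{ij}$.

Fact 10 gives $\mathbb E_{i,j}(\kappa-xy)\ge0$. By (5), Lemma 9 and Fact 10, the output therefore costs at most $\frac1{88}\sum_v\mathbb E_{i,j}Q$, where
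$$Q=35x+15y+72\big(x+y-\kappa-\tfrac1{36}\big)_++72(\kappa-xy).$$

We claim that $Q\le85(x+y)$. If the positive part vanishes, then $Q\le107x+15y\le61(x+y)$. Otherwise
$$85(x+y)-Q=2+72xy-22x-2y.$$
This is linear in $y\in[x,1]$. It equals $2(6x-1)^2$ at $y=x$ and $50x$ at $y=1$, so it is nonnegative.

Since $\sum_v\mathbb E_{i,j}(x+y)=2L_{\rm med}$, the output costs at most $\frac{85}{44}L_{\rm med}$. ∎

## E Hardness of Approximation

We reduce from bounded three-dimensional matching.

**Theorem 16 ([Pet94]).** *There are constants $\Delta$ and $\varepsilon_0\in(0,1)$ with the following property. Given $T\subseteq U_1\times U_2\times U_3$, where $|U_i|=q$ and each element lies in at most $\Delta$ triples, it is NP-hard to distinguish between:*

- *YES: $T$ contains $q$ disjoint triples;*
- *NO: $T$ contains at most $(1-\varepsilon_0)q$ disjoint triples.*

**The graph.** We use the triangle-partition gadget of [GJ79]. Start with the vertices $U_1\cup U_2\cup U_3$. For each triple $(u_1,u_2,u_3)$, add nine vertices $a_i,b_i,c_i$ for $i\in[3]$. Add the edges of the seven triangles
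$$\{u_i,a_i,b_i\},\quad\{a_i,b_i,c_i\}\quad(i\in[3]),\qquad\{c_1,c_2,c_3\}.$$

The resulting graph has $N=3q+9|T|$ vertices, $e=18|T|$ edges and no other triangles. Give $u_i$ and $c_i$ color $i$, and give $a_i,b_i$ the other two colors. This is a proper coloring with $N/3$ vertices of each color.

**The consensus instance.** The points are the $e$ edges together with $2e$ *anchors*. Input $P_i$ has one cluster for each vertex of color $i$, consisting of its incident edges. It has one further cluster $Z_i$, consisting of all remaining points. We take either $k=N/3+1$ or a free number of labels.

**Lemma 17.** *Let $\theta=1/3$ for the median and $\theta=2/9$ for the mean. In the YES case, $\mathrm{OPT}\le\frac23e-\theta N$. In the NO case, $\mathrm{OPT}\ge\frac23e-\theta(N-\varepsilon_0q/3)$.*

**Proof.** An alignment that separates any two of $Z_1,Z_2,Z_3$ pays at least $1/3$ per anchor, hence at least $\frac23e$. This already meets the NO bound.

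Now consider an alignment in which the $Z_i$ share a label. No vertex cluster has that label. An edge costs $2/3$ if its endpoints have different labels, and $2/3-\theta$ otherwise. So the cost is $\frac23e-\theta s$, where $s$ counts the edges whose endpoints share a label.

*YES case.* In the gadgets of the matching, select $\{c_1,c_2,c_3\}$ and the triangles $\{u_i,a_i,b_i\}$. In the other gadgets, select the triangles $\{a_i,b_i,c_i\}$. The selected triangles partition the vertices. Giving each its own label achieves $s=N$ with $N/3+1$ labels in total.

*NO case.* The vertices sharing a label have distinct colors, so there are at most three of them. Call a vertex *covered* if its label class is a triangle, and let $t$ count the uncovered vertices. A nonempty class that is not a triangle has fewer edges than vertices. Hence $s\le N-t/3$.

Call a gadget *intact* if its nine new vertices are covered. If an intact gadget uses $\{c_1,c_2,c_3\}$, it must use all three triangles $\{u_i,a_i,b_i\}$. Otherwise it must use all three triangles $\{a_i,b_i,c_i\}$, and it covers no $u_i$. The intact gadgets of the first kind therefore form a matching in $T$.

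At least $\varepsilon_0q$ elements of $U_1$ lie outside this matching. Each is uncovered, or is covered by a triangle from a gadget that is not intact. A gadget meets only one element of $U_1$, so these elements can be charged to distinct uncovered vertices. Thus $t\ge\varepsilon_0q$. ∎

**Proof of Theorem 4.** The two bounds in Lemma 17 differ by at least $2\varepsilon_0q/27$. The YES bound is at most $\frac23e\le12\Delta q$. Any approximation factor below $1+\varepsilon_0/(162\Delta)$ would therefore distinguish the two cases of Theorem 16. ∎
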